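# Local time of non-intersecting Brownian bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ non-intersecting Brownian bridges from $0$ to $0$ on $[0,1]$, and let $\mathcal L_N(r,p)$ be the total local time which they accumulate at height $r\ge0$ during $[0,p]$. The probability that it vanishes is known to be governed by the top eigenvalue of the Laguerre Orthogonal Ensemble when $p=1$, and of the Antisymmetric Gaussian Ensemble when $p\to0$. We identify its whole law in both cases, for each fixed $r$. The variable $\mathcal L_N(r,1)$ is distributed as $\sum_j(-1)^{j-1}(\sigma_j-2r)_+$, where $\sigma_1>\dots>\sigma_N$ are the singular values of a real Gaussian $N\times(N+1)$ matrix. The rescaled $p\to0$ limit is a similar alternating sum over the spectra of an antisymmetric Gaussian matrix and its minor. We deduce that the total local time of the parabolic Airy line ensemble at a fixed height is distributed as an alternating sum over the GOE Airy point process.

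## 1. Introduction and main results

### 1.1. Model and motivation

Let $B_1(t)<\dots<B_N(t)$ be standard Brownian bridges from $0$ to $0$ on $[0,1]$, conditioned to avoid each other at all intermediate times. Equivalently, they are the eigenvalues of a Brownian bridge in the space of $N\times N$ Hermitian matrices. Write
$$\mathcal M_N(p)=\max_{t\in[0,p]}B_N(t)$$
for their restricted maximal height.

Three identities connect such maxima with random matrices from other symmetry classes. Let $\sigma_1>\dots>\sigma_N$ be the singular values of an $N\times(N+1)$ matrix with independent standard real Gaussian entries, so that the $\sigma_j^2$ form a Laguerre Orthogonal Ensemble. Nguyen and Remenik [NR17] proved that
$$2\mathcal M_N(1)\overset{d}{=}\sigma_1. \tag{1}$$

Next let $H_{N+1}$ be $\mathrm i$ times a real antisymmetric matrix of size $N+1$ with independent standard Gaussian entries above the diagonal. Yalanda and Zalduendo [YZ23] proved that
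$$\mathcal M_N(p)/\sqrt p\ \xrightarrow[p\to0]{d}\ \lambda_{\max}(H_{N+1}). \tag{2}$$
A closely related identity, stated in terms of non-colliding paths with a wall, is in [BFP+09].

Finally, as $N\to\infty$ the top bridges rescale to the parabolic Airy line ensemble $\mathcal P_1>\mathcal P_2>\cdots$, whose top curve is $\mathcal A_2(x)-x^2$. Let $\xi_1>\xi_2>\cdots$ be the GOE Airy point process, normalized so that $\xi_1$ has the Tracy–Widom law $F_{\rm GOE}$. Johansson's identity [Joh03] is
$$\sup_{x\in\mathbb R}\mathcal P_1(x)\overset{d}{=}4^{-1/3}\xi_1. \tag{3}$$

Each identity uses one eigenvalue to decide *whether* the paths reach a given height. We ask *how much time* they spend there. Let $\ell^r_I(\omega)$ be the local time of a path $\omega$ at height $r$ during an interval $I$, normalized by $\int_If(\omega(t))\,dt=\int f(r)\ell^r_I(\omega)\,dr$, and set
$$\mathcal L_N(r,p)=\sum_{i=1}^N\ell^r_{[0,p]}(B_i).$$
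On compact subintervals of $(0,1)$ the bridges are absolutely continuous with respect to independent Brownian motions, and we use the version of local time which is continuous in $r$. On other intervals we take increasing limits.

For $r>0$, the events $\{\mathcal L_N(r,p)=0\}$ and $\{\mathcal M_N(p)\le r\}$ agree almost surely. Thus (1) and (2) describe the atom of the local time at zero. For $N=1$ the rest of the law is classical: $\mathcal L_1(r,1)\overset d=(2\mathcal M_1(1)-2r)_+$, the bridge version of Lévy's identity between local time and maximum. For general $N$ it turns out that the missing information is carried by the lower eigenvalues.

### 1.2. Main results

For a decreasing sequence $y=(y_1,y_2,\dots)$ with finitely many terms above $c$, define
$$A_c(y)=\sum_{j\ge1}(-1)^{j-1}(y_j-c)_+ .$$
This is the length of the set of points in $(c,\infty)$ which have an odd number of $y_j$'s to their right.

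Let $H_N$ be the top left $N\times N$ block of $H_{N+1}$. The two matrices have $N$ positive eigenvalues between them, which we list as $\tau_1>\dots>\tau_N$. By interlacing, those of odd index belong to $H_{N+1}$ and those of even index to $H_N$.

**Theorem 1.** *Fix $N\in\mathbb N$ and $r\ge0$. Then*
$$\mathcal L_N(r,1)\overset d=A_{2r}(\sigma), \tag{4}$$
*and*
$$\frac{\mathcal L_N(\sqrt p\,r,p)}{\sqrt p}\ \xrightarrow[p\to0]{d}\ A_r(\tau)=\operatorname{tr}(H_{N+1}-r)_+-\operatorname{tr}(H_N-r)_+ . \tag{5}$$
*The limit in (5) is also the law of the total local time $\hat{\mathcal L}_N(r)$ at height $r$, during $[0,1]$, of $N$ non-intersecting Brownian motions started at the origin.*

Since $A_c(y)=0$ exactly when $y_1\le c$, comparing atoms at zero recovers (1) and (2). Our proof uses neither of them.

The two cases have the same form. Indeed, $\tau$ is the list of singular values of the $N\times(N+1)$ matrix $Y$ made of the first $N$ rows of $H_{N+1}$. This is because $YY^*$ is both a minor of $H_{N+1}^2$ and a rank one perturbation of $H_N^2$, and so inherits the double eigenvalues of each.

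At height zero the law in (4) is elementary.

**Corollary 2.** *$\mathcal L_N(0,1)$ has the $\chi$ distribution with $2\lceil N/2\rceil$ degrees of freedom.*

Letting $N\to\infty$ gives the corresponding extension of (3). Local time is still the occupation density with respect to $dx$, although the curves $\mathcal P_i$ have diffusion coefficient $2$.

**Theorem 3.** *For each fixed $s\in\mathbb R$,*
$$\sum_{i\ge1}\ell^s_{\mathbb R}(\mathcal P_i)\ \overset d=\ \sum_{j\ge1}(-1)^{j-1}\big(4^{-1/3}\xi_j-s\big)_+ .$$

These are identities at one height. They do not hold as processes in the height, since the alternating sums are monotone in it and the local times are not. For $0<p<1$ we obtain a determinant formula for the Laplace transform of $\mathcal L_N(r,p)$ (Corollary 6), but we do not claim a matrix model.

### 1.3. Matrix model for paths with drift, and related work

The same statistic appears for paths with arbitrary negative drifts. Let $W(t)$ be standard Brownian motion in the $N\times N$ Hermitian matrices, with inner product $\operatorname{tr}(MM')$.

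**Theorem 4.** *Fix $r>0$ and $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$ with all $\alpha_i>0$. Let $S$ be a complex symmetric $N\times N$ matrix with density proportional to $e^{-\operatorname{tr}(\Lambda SS^*)}$, and let $y_1>\dots>y_N$ be the eigenvalues of $SS^*$. Then the total local time at $r$ of the eigenvalues of $W(t)-t\Lambda$, $t\in[0,\infty)$, is distributed as $A_{2r}(y)$.*

Here the atom at zero gives the law of the all-time supremum of the top eigenvalue, found by FitzGerald and Warren [FW20]. Rahman [Rah26] gives Fredholm determinant formulas for that law. He also records a formula of O'Connell [Rah26, (1.17)], which is the $\kappa\to\infty$ case of (18) below.

Several ingredients of our results have appeared in other settings. The function $r+2A_r(\tau)$ is Kerov's diagram of the interlacing spectra of $H_{N+1}$ and $H_N$; see [Buf13] for such diagrams in random matrix theory. Lemma 7 below interpolates between continuous forms of two classical Schur function identities. One is the bounded Littlewood identity, and the other is the Littlewood identity with a weight on odd columns, which in [BR01] accounts for the diagonal in symmetrized last passage percolation. The refinements in [HKKO25] count the odd columns of bounded partitions, whereas $A_c$ corresponds to counting the odd columns beyond position $c$ in an unbounded one.

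On the side of paths, total local times of independent Brownian particles are studied in [BMR23], and contacts of non-intersecting lattice paths with a hard wall in [Kra06]. We know of no earlier identity between the local time of $N\ge2$ non-intersecting paths and a random matrix spectrum.

## 2. Determinant formula for the Laplace transform of the local time

Let $X_1(t)<\dots<X_N(t)$ be the eigenvalues of $W(t)$. This is Dyson Brownian motion, the Doob transform by $\Delta(x)=\prod_{k<l}(x_l-x_k)$ of $N$ Brownian motions killed at their first collision. Write $L_t=\sum_i\ell^r_{[0,t]}(X_i)$, so that $\hat{\mathcal L}_N(r)=L_1$.

Comparing the Hermitian bridge with $W$ shows that, for $p<1$, the law of $B$ on $[0,p]$ has density
$$(1-p)^{-N^2/2}\exp\Big(-\frac{|X(p)|^2}{2(1-p)}\Big) \tag{6}$$
with respect to that of $X$. By Brownian scaling, $(B(pt)/\sqrt p)_{t\in[0,1]}$ therefore converges to $(X(t))_{t\in[0,1]}$ in total variation as $p\to0$. Hence the left hand side of (5) converges in law to $\hat{\mathcal L}_N(r)$.

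It suffices to prove Theorem 1 for $r>0$. The one-point densities of $B(t)$ and $X(t)$ are at most $C_N/\sqrt{t(1-t)}$. By Fatou's lemma, the expected local time outside $[\varepsilon,1-\varepsilon]$ is then $O(\sqrt\varepsilon)$, uniformly in $r$. So $\mathcal L_N(r,1)$ and $\hat{\mathcal L}_N(r)$ are continuous in probability as functions of $r$, as are the alternating sums.

Fix $r>0$ and $\kappa\ge0$. Let $g_t$ be the centered Gaussian density of variance $t$, and let $\phi=g_1$. For a Brownian motion $\omega$ started at $a$, the joint law of position and local time [BS02, formula 1.1.3.8] is
$$\mathbb P_a\big(\ell^r_{[0,t]}>u,\ \omega(t)\in db\big)=g_t(|a-r|+|b-r|+u)\,db,\qquad u\ge0.$$
The transition density weighted by $e^{-\kappa\ell^r_{[0,t]}}$ is thus
$$g^\kappa_t(a,b)=g_t(a-b)-\int_0^\infty du\,\kappa e^{-\kappa u}g_t(|a-r|+|b-r|+u). \tag{7}$$

Unless stated otherwise, in determinants $i,j$ run over $0,\dots,N-1$ and $k,l$ over $1,\dots,N$.

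**Proposition 5.** *Let $r,t>0$, and let $f_0,\dots,f_{N-1}$ be smooth functions whose derivatives of every order grow at most exponentially. Put $v_j(a)=\int g_t^\kappa(a,b)f_j(b)\,db$. Then*
$$\mathbb E\Big[e^{-\kappa L_t}\,\frac{\det[f_j(X_k(t))]}{\Delta(X(t))}\Big]=\frac{\det[v_j^{(i)}(0)]}{\prod_{i<N}i!}.$$

*Proof.* The function $h(y)=\det[f_j(y_k)]/\Delta(y)$ is a determinant of divided differences. It is therefore continuous on $\mathbb R^N$ and grows at most exponentially.

Start $X$ at a point $x$ with distinct coordinates. Exchanging two paths after their first meeting does not change the sum of their local times, so the Karlin–McGregor argument [KM59] applies to $g^\kappa_t$. With Andréief's identity it gives
$$F(x):=\mathbb E_x\big[e^{-\kappa L_t}h(X(t))\big]=\frac1{\Delta(x)}\int_{y_1<\dots<y_N}\!\!\det[g_t^\kappa(x_k,y_l)]\det[f_j(y_l)]\,dy=\frac{\det[v_j(x_k)]}{\Delta(x)}.$$
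By (7) each $v_j$ is smooth on $(-\infty,r)$, so $F(x)$ tends to the claimed expression as $x\to0$. Also $|F(x)|\le Ce^{C|x|}$, because under $\mathbb P_x$ the vector $X(t)$ is the spectrum of $\operatorname{diag}(x)+W(t)$.

For $X$ started at the origin, the Markov property gives
$$\mathbb E\big[e^{-\kappa(L_{t+\varepsilon}-L_\varepsilon)}h(X(t+\varepsilon))\big]=\mathbb E F(X(\varepsilon)).$$
Let $\varepsilon\to0$ and use dominated convergence. ∎

**Corollary 6.** *For $r>0$ and $p\in(0,1]$ we have $\mathbb Ee^{-\kappa\mathcal L_N(r,p)}=D_p(\kappa)/D_p(0)$, where*
$$D_p(\kappa)=\det\Big[\int\partial_a^ig_p^\kappa(0,b)\,g_{1-p}^{(j)}(b)\,db\Big]\quad(p<1),\qquad D_1(\kappa)=\det\big[\partial_a^i(-\partial_b)^jg_1^\kappa(0,0)\big].$$
*Moreover,*
$$\mathbb Ee^{-\kappa\hat{\mathcal L}_N(r)}=\det\Big[\int\partial_a^ig_1^\kappa(0,b)\frac{(b-r)^j}{j!}\,db\Big]. \tag{8}$$

*Proof.* For $p<1$ take $t=p$ and $f_j=g_{1-p}^{(j)}$. Then $h(X(p))$ is a non-zero constant times (6). The case $\kappa=0$ determines the constant and shows that $D_p(0)\neq0$. By the semigroup property, $D_p(0)$ does not depend on $p\in(0,1]$.

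For $p\in[\frac12,1]$, the function $\partial_a^ig_p^\kappa(0,b)$ is uniformly bounded, and it is smooth in $(p,b)$ for $b<r$. Hence $D_p(\kappa)\to D_1(\kappa)$ as $p\to1$, while $\mathcal L_N(r,p)$ increases to $\mathcal L_N(r,1)$.

For (8) take $t=1$ and $f_j(b)=(b-r)^j/j!$, for which $h=1/\prod_{i<N}i!$. ∎

## 3. Proof of Theorem 1

Let $\mathrm{He}_n$ be the monic Hermite polynomials for the weight $\phi$. Let $\mu(dz)=e^{z^2/2}\frac{dz}{2\pi\mathrm i}$ on the upward line $\operatorname{Re}z=1$. We will use repeatedly that
$$\int z^ne^{-zx}\mu(dz)=(-\partial)^n\phi(x)=\mathrm{He}_n(x)\phi(x). \tag{9}$$
The Gaussian decay of $\mu$, together with $\operatorname{Re}z=1$, justifies all the exchanges of integrals below.

### 3.1. The case $p=1$

This case rests on the following identity, which is proved at the end of the section. For $c,\kappa\ge0$ set
$$R(z)=\frac{\kappa e^{-cz}}{\kappa+z},\qquad \Pi(z_1,\dots,z_N)=\prod_kz_k\prod_{k<l}(z_k+z_l).$$

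**Lemma 7.** *If $\operatorname{Re}z_k>0$ for all $k$, then*
$$\det\big[z_k^j-R(z_k)(-z_k)^j\big]=\Pi(z)\int_{y_1>\dots>y_N>0}\det[e^{-z_ky_l}]\,e^{-\kappa A_c(y)}\,dy. \tag{10}$$
*When $c=0$, both sides equal $\Delta(z)\prod_k\frac{z_k}{z_k+\kappa}$.*

*Proof of (4).* Take $c=2r$. For $a,b<r$, equations (7) and (9) give
$$g_1^\kappa(a,b)=\int e^{za}\big(e^{-zb}-R(z)e^{zb}\big)\mu(dz).$$
By Andréief's identity,
$$D_1(\kappa)=\frac1{N!}\int\Delta(z)\det\big[z_k^j-R(z_k)(-z_k)^j\big]\prod_k\mu(dz_k). \tag{11}$$
Insert (10), and note that $\Delta(z)\Pi(z)=\det[z_k^{2j+1}]$. A second use of Andréief's identity, with (9), gives
$$D_1(\kappa)=\int_{y_1>\dots>y_N>0}e^{-\kappa A_c(y)}\det\big[\mathrm{He}_{2j+1}(y_l)\phi(y_l)\big]\,dy. \tag{12}$$

The last determinant equals $\prod_ly_l\phi(y_l)\prod_{k<l}(y_l^2-y_k^2)$. Up to a constant, this is the density of $\sigma$ [For10, Chapter 3]. Hence $D_1(\kappa)/D_1(0)=\mathbb Ee^{-\kappa A_{2r}(\sigma)}$, and Corollary 6 finishes the proof. ∎

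*Proof of Corollary 2.* The right hand sides of (11) and (12) also agree when $c=0$. By (4), they are then proportional to $\mathbb Ee^{-\kappa\mathcal L_N(0,1)}$.

By Lemma 7 and column operations, the second determinant in (11) is now the one with rows $(\frac{z_k}{z_k+\kappa},z_k,\dots,z_k^{N-1})$. So (11) is the determinant whose column $0$ is $\int z^i\frac z{z+\kappa}\mu(dz)$ and whose column $j\ge1$ is $\int z^{i+j}\mu(dz)$. Expanding along column $0$ gives
$$\mathbb Ee^{-\kappa\mathcal L_N(0,1)}=\int\frac{zq(z)}{z+\kappa}\,\mu(dz).$$
Here $q$ is a polynomial of degree less than $N$, independent of $\kappa$, with $\int z^jq(z)\mu(dz)=0$ for $1\le j<N$.

Thus $\mathcal L_N(0,1)$ has density $\rho(u)=\int zq(z)e^{-zu}\mu(dz)$ on $(0,\infty)$. By (9), $\rho/\phi$ is a polynomial of degree at most $N$. The orthogonality relations say that $\rho^{(j)}(0)=0$ for $j\le N-2$, so
$$\rho(u)=(c_1u^{N-1}+c_2u^N)\phi(u).$$
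Finally, $\rho$ is the derivative of a rapidly decaying function, so $\int_{\mathbb R}\rho=0$. The even monomial is therefore absent, and $\rho(u)\propto u^{2\lceil N/2\rceil-1}\phi(u)$. ∎

### 3.2. The case $p\to0$

We will express the Laplace transforms of $\hat{\mathcal L}_N(r)$ and $A_r(\tau)$ through the same pair of $N\times N$ Toeplitz matrices.

For a power series $f(w)$, let $\mathsf T[f]$ be the upper triangular matrix whose $(i,j)$ entry is the coefficient of $w^{j-i}$ in $f$. Define
$$V=\mathsf T[e^{w^2/2}],\qquad U=\mathsf T[e^{rw}],\qquad C=VU^{-1}=\mathsf T[e^{w^2/2-rw}],$$
and
$$Q_{ij}=2\int_0^\infty du\,\kappa e^{-\kappa u}\int_r^\infty dy\,(\mathrm{He}_i\phi)(y+u)\frac{(y-r)^j}{j!}=2\int z^{i-j-1}\frac{\kappa e^{-rz}}{\kappa+z}\,\mu(dz).$$
The second expression follows from (9), and it shows that $Q$ is Toeplitz.

Let $E$ be the diagonal projection onto the even indices. Let $\tilde E$ be the diagonal projection onto
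$$\mathcal I=\{0\le j<N:\ j\equiv N-1\bmod 2\}.$$

**Proposition 8.** *For $r>0$, $\ \mathbb Ee^{-\kappa\hat{\mathcal L}_N(r)}=\det(C-QE)$.*

**Proposition 9.** *For $r>0$, $\ \mathbb Ee^{-\kappa A_r(\tau)}=\det(C-\tilde EQ)$.*

*Proof of (5).* Let $J$ be the permutation matrix of $j\mapsto N-1-j$. Every Toeplitz matrix $M$ satisfies $JM^{\mathsf T}J=M$, and $JEJ=\tilde E$. Hence
$$J(C-QE)^{\mathsf T}J=C-\tilde EQ,$$
so the two Laplace transforms agree. The convergence in (5) was shown in Section 2. ∎

This flip takes the place of the Hermite polynomial identities used in [YZ23] for the atom at zero. It remains to prove the two propositions.

*Proof of Proposition 8.* Insert (7) into (8). The integral $\int\phi(b-a)\frac{(b-r)^j}{j!}\,db$ is the coefficient of $w^j$ in $e^{w(a-r)+w^2/2}$, so its $i$-th derivative at $a=0$ is $C_{ij}$.

The subtracted term of (7) is even in $b-r$, so it contributes nothing when $j$ is odd. When $j$ is even it contributes twice its integral over $b>r$. In that region, and for $a$ near $0$, the Gaussian factor is $\phi(b+u-a)$. Its $i$-th derivative at $a=0$ is $(\mathrm{He}_i\phi)(b+u)$, which gives $Q_{ij}$. ∎

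*Proof of Proposition 9.* Write $\tau=(x_1,y_1,x_2,y_2,\dots)$. There are $n=|\mathcal I|=\lceil N/2\rceil$ variables $x_l$. By [FN09, Theorem 3.3 and Lemma 2.10], rescaled to our normalization (see also [Def10]), the density of $\tau$ on $\{x_1>y_1>x_2>\dots>0\}$ is proportional to
$$\det[x_l^{\,i}]_{i\in\mathcal I}\ \det[y_l^{\,j-1}]_{j\in\mathcal I\setminus\{0\}}\ \prod_l\phi(x_l).$$
Row operations allow us to replace $x^i$ by $\mathrm{He}_i(x)$. Moreover, $e^{-\kappa A_r(\tau)}=\prod_l\psi(x_l)/\prod_l\psi(y_l)$ with $\psi(x)=e^{-\kappa(x-r)_+}$.

Define
$$G_0=1,\qquad G_j(x)=\int_0^x\frac{y^{j-1}}{(j-1)!}\frac{dy}{\psi(y)}\quad(j\ge1).$$
Integrating each $y_l$ over $(x_{l+1},x_l)$, with $x_{n+1}=0$, produces a constant times $\det[G_j(x_l)-G_j(x_{l+1})]_{j\in\mathcal I\setminus\{0\}}$. This equals $\pm\det[G_j(x_l)]_{j\in\mathcal I}$. For even $N$ the reason is that $G_j(0)=0$ for all $j\in\mathcal I$, and for odd $N$ it is that $0\in\mathcal I$ and $G_0=1$.

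By Andréief's identity, $\mathbb Ee^{-\kappa A_r(\tau)}$ is therefore a constant, independent of $\kappa$, times
$$\det\Big[2\int_0^\infty\mathrm{He}_i(x)\phi(x)\,\psi(x)G_j(x)\,dx\Big]_{i,j\in\mathcal I}. \tag{13}$$
An integration by parts gives
$$\psi(x)G_j(x)=\frac{x^j}{j!}-\mathbf 1_{x>r}\int_r^x\kappa e^{-\kappa(x-y)}\frac{y^j}{j!}\,dy.$$
Since $i$ and $j$ have the same parity, the first term contributes $\int_{\mathbb R}\mathrm{He}_i(x)\phi(x)\frac{x^j}{j!}\,dx=V_{ij}$. In the second term put $x=y+u$ and expand $\frac{y^j}{j!}=\sum_m\frac{(y-r)^m}{m!}U_{mj}$. It contributes $-(QU)_{ij}$.

So (13) is the $\mathcal I\times\mathcal I$ minor of $V-QU$. This minor equals $1$ at $\kappa=0$, and hence the constant is $1$.

The rows of $V-\tilde EQU$ outside $\mathcal I$ are rows of $V$. They vanish in the columns $\mathcal I$ and form a unitriangular block in the other columns. The minor therefore equals $\det(V-\tilde EQU)$, which is $\det(C-\tilde EQ)$ because $\det U=1$. ∎

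### 3.3. Proof of Lemma 7

By continuity we may assume that the $z_k$ are distinct. Let $z^{(k)}$ be $z$ with $z_k$ removed, and set
$$Z=\sum_kz_k,\qquad \epsilon_N=\mathbf 1_{N\text{ odd}},\qquad \pi_k(z)=\prod_{l\ne k}\frac{z_k+z_l}{z_k-z_l}.$$
Consider the partial fraction expansion $\prod_l\frac{w+z_l}{w-z_l}=1+\sum_k\frac{2z_k\pi_k(z)}{w-z_k}$. Evaluating it at $w=0$, and expanding it at $w=\infty$, gives
$$\sum_k\pi_k(z)=\epsilon_N,\qquad\sum_kz_k\pi_k(z)=Z. \tag{14}$$

Let $\tilde f_N(z;c)$ and $f_N(z;c)$ be the left and right hand sides of (10) divided by $\Delta(z)$, with $f_0=\tilde f_0=1$. We will show that both families satisfy
$$f_N(z;0)=\prod_k\frac{z_k}{z_k+\kappa},\qquad(\partial_c+Z)f_N(z;c)=\sum_kz_k\pi_k(z)f_{N-1}(z^{(k)};c). \tag{15}$$
These equations determine $f_N$ from $f_{N-1}$, so the lemma follows by induction.

*The integral.* Put $y_N=t$ and $y_l=t+y_l'$ for $l<N$. Then $A_c(y)=A_{c-t}(y')$ if $t<c$, and $A_c(y)=A_0(y')+\epsilon_N(t-c)$ if $t>c$. Expand the determinant along $l=N$ and use
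$$(-1)^{N+k}\,\frac{\Pi(z)\,\Delta(z^{(k)})}{\Delta(z)\,\Pi(z^{(k)})}=z_k\pi_k(z).$$
After replacing $t$ by $c-t$ in the range $t<c$, this gives
$$f_N(z;c)=\sum_kz_k\pi_k(z)\Big[\int_0^ce^{-Z(c-t)}f_{N-1}(z^{(k)};t)\,dt+\frac{e^{-Zc}f_{N-1}(z^{(k)};0)}{Z+\kappa\epsilon_N}\Big].$$
Differentiating in $c$ gives the second equation in (15). The first follows by induction on $N$, since $\sum_k(z_k+\kappa)\pi_k(z)=Z+\kappa\epsilon_N$ by (14).

*The determinant.* At $c=0$, the entry of index $(k,j)$ is
$$\frac{z_k^{j+1}+2\kappa\mathbf 1_{j\text{ odd}}\,z_k^j}{z_k+\kappa}.$$
For odd $j$, the extra term is a multiple of column $j-1$ and can be removed. This proves the first equation in (15).

For general $c$, expanding each row and evaluating the resulting Vandermonde determinants gives
$$\tilde f_N(z;c)=\sum_{K\subseteq\{1,\dots,N\}}\gamma_K(z)\prod_{m\in K}R(z_m),\qquad\gamma_K(z)=(-1)^{|K|(|K|+1)/2}\prod_{m\in K,\ l\notin K}\frac{z_l+z_m}{z_l-z_m}.$$
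The operator $\partial_c+Z$ multiplies the term indexed by $K$ by $\sum_{k\notin K}z_k$. On the other hand, for $k\notin K$ we have
$$\pi_k(z)\gamma_K(z^{(k)})=\gamma_K(z)\,\pi_k\big((z_l)_{l\notin K}\big).$$
So on the right hand side of the second equation in (15), the same term appears multiplied by $\sum_{k\notin K}z_k\pi_k((z_l)_{l\notin K})$. By (14), this is again $\sum_{k\notin K}z_k$. ∎

## 4. Proof of Theorem 3

Define, for $|x|\le N^{1/3}$,
$$\mathcal P_i^N(x)=2N^{1/6}\Big(B_{N+1-i}\big(\tfrac12(1+N^{-1/3}x)\big)-\sqrt N\Big),$$
and write $\mathcal P^\infty=\mathcal P$. We use three published facts.

**(a)** [CH14] Any finite number of top curves of $\mathcal P^N$ converge jointly in law to those of $\mathcal P$, uniformly on compact sets. The curves of $\mathcal P$ are strictly ordered. For $N\le\infty$ the Brownian Gibbs property holds: given everything else, $\mathcal P_i^N$ on $[-T,T]$ is a Brownian bridge with diffusion coefficient $2$, conditioned to avoid its neighbours.

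**(b)** For each $T$, almost surely $\sup_{|x|\le T}\mathcal P_k(x)\to-\infty$ as $k\to\infty$. This follows from the uniform law of large numbers in [DV21, Theorem 1.5].

**(c)** [Sos02, RRV11] The variables $\xi_j^N=N^{1/6}(\sigma_j-2\sqrt N)$ converge in law to $4^{-1/3}\xi_j$, jointly for finitely many $j$. Moreover, $\xi_j\to-\infty$ almost surely.

Fix $s$. For $N\le\infty$, let $\mathcal S^N$ be the total local time of $\mathcal P^N$ at $s$, and let
$$\mathcal S^N_{k,T}=\sum_{i\le k}\ell^s_{[-T,T]}(\mathcal P_i^N).$$
We need two lemmas, which are proved after the theorem.

**Lemma 10.** *For fixed $k$ and $T$, $\mathcal S^N_{k,T}\to\mathcal S^\infty_{k,T}$ in law as $N\to\infty$.*

**Lemma 11.** *For $r>0$ and $0<p\le\frac12$, $\ \mathbb P(\mathcal M_N(p)\ge r)\le\mathbb P\big(\sigma_1\ge r/\sqrt{p(1-p)}\big)$.*

*Proof of Theorem 3.* Let $r_N=\sqrt N+\frac12N^{-1/6}s$, which is positive for large $N$. By scaling and (4),
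$$\mathcal S^N=N^{1/6}\mathcal L_N(r_N,1)\overset d=A_s(\xi^N).$$
On the event $\{\xi^N_{k+1}<s\}$, only the first $k$ terms of $A_s(\xi^N)$ contribute. So (c) implies that $\mathcal S^N\to A_s(4^{-1/3}\xi)$ in law.

Put $p_N=\frac12(1-N^{-1/3}T)$. By time reversal symmetry,
$$\mathbb P(\mathcal S^N\ne\mathcal S^N_{k,T})\le\mathbb P\Big(\sup_{|x|\le T}\mathcal P^N_{k+1}(x)\ge s\Big)+2\,\mathbb P(\mathcal M_N(p_N)\ge r_N).$$
We have $r_N/\sqrt{p_N(1-p_N)}=2\sqrt N+N^{-1/6}(s+T^2+o(1))$. Letting $N\to\infty$ and using (a), (c) and the two lemmas, we obtain for $\kappa>0$
$$\Big|\mathbb Ee^{-\kappa A_s(4^{-1/3}\xi)}-\mathbb Ee^{-\kappa\mathcal S^\infty_{k,T}}\Big|\le\mathbb P\Big(\sup_{|x|\le T}\mathcal P_{k+1}(x)\ge s\Big)+2\,\mathbb P\big(4^{-1/3}\xi_1\ge s+T^2\big).$$
Now let $k\to\infty$ and then $T\to\infty$. The right hand side tends to zero by (b), while $\mathcal S^\infty_{k,T}$ increases to $\mathcal S^\infty$. Thus $\mathcal S^\infty$ has the claimed Laplace transform, and in particular it is finite almost surely. ∎

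*Proof of Lemma 10.* Write $\ell=\ell^s_{[-T,T]}$ and
$$\ell_\delta(\omega)=\frac1\delta\int_{-T}^T\Big(1-\frac{|\omega(x)-s|}\delta\Big)_+dx.$$
The functional $\ell_\delta$ is continuous in the uniform topology, and $\ell_\delta(\mathcal P_i)\to\ell(\mathcal P_i)$ almost surely as $\delta\to0$. By (a), it is therefore enough to show that for each $i$ and $\eta>0$,
$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\big(|\ell_\delta-\ell|(\mathcal P_i^N)>\eta\big)=0. \tag{16}$$

Let $e_M(\delta)$ be the supremum of the same probability over unconditioned Brownian bridges with both endpoints in $[-M,M]$. Each half of such a bridge, run from its own endpoint, has a density with respect to Brownian motion bounded in terms of $M$ and $T$. Brownian local time is uniformly continuous in space, with a modulus whose law does not depend on the starting point. Hence $e_M(\delta)\to0$ as $\delta\to0$.

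Let $\Theta^N$ be the probability that a free bridge with the endpoints of $\mathcal P_i^N$ avoids the given neighbouring curves on $[-T,T]$. For any $\zeta>0$, the Gibbs property bounds the probability in (16) by
$$\mathbb P(\Theta^N\le\zeta)+\mathbb P\big(\max_\pm|\mathcal P_i^N(\pm T)|\ge M\big)+e_M(\delta)/\zeta. \tag{17}$$

By Fatou's lemma, the avoidance probability is lower semicontinuous in the endpoints and the neighbouring curves. So (a) gives $\limsup_N\mathbb P(\Theta^N\le\zeta)\le\mathbb P(\Theta^\infty\le\zeta)$. Strict ordering gives $\Theta^\infty>0$ almost surely. Taking in (17) first $N\to\infty$, then $\delta\to0$, and finally $\zeta\to0$ and $M\to\infty$, proves (16). ∎

*Proof of Lemma 11.* Realize the bridges as $B(t)=(1-t)X(\frac t{1-t})$, and put $\theta=\frac p{1-p}\le1$. The event $\mathcal M_N(p)\ge r$ says that $X_N(v)\ge r(1+v)$ for some $v\le\theta$.

On $[0,\theta]$ we have $r(1+v)\ge\frac{r(1+\theta)}2(1+v/\theta)$, as one checks at the two endpoints. Rescaling time by $\theta$ and dropping the restriction on $v$ gives
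$$\mathbb P(\mathcal M_N(p)\ge r)\le\mathbb P\Big(\mathcal M_N(1)\ge\frac{r(1+\theta)}{2\sqrt\theta}\Big).$$
Since $(1+\theta)/\sqrt\theta=1/\sqrt{p(1-p)}$, the lemma follows from (1). ∎

## 5. Proof of Theorem 4

Suppose first that the $\alpha_k$ are distinct. We use the Cameron–Martin formula, the unitary invariance of $W$ and the Harish-Chandra–Itzykson–Zuber (HCIZ) integral. They show that the eigenvalue paths of $W(\cdot)-\cdot\,\Lambda$ on $[0,t]$ have a density with respect to $X$ proportional to $\det[e^{-\alpha_kX_l(t)}]/\Delta(X(t))$.

Apply Proposition 5 to the functions $e^{-\alpha b-\alpha^2t/2}$, for $\alpha\in\{\alpha_1,\dots,\alpha_N\}$. By (7), the corresponding functions $v$ are given for $a<r$ by
$$v(a)=e^{-\alpha a}-e^{-\alpha r}\int_{\operatorname{Re}z=2\alpha}e^{t(z^2-\alpha^2)/2-z(r-a)}\,\frac\kappa{\kappa+z}\,\frac{2z}{z^2-\alpha^2}\,\frac{dz}{2\pi\mathrm i}.$$
Move the contour to $\operatorname{Re}z=\alpha/2$. As $t\to\infty$, the new integral tends to zero together with all its derivatives in $a$. The residue at $z=\alpha$ leaves $e^{-\alpha a}-R(\alpha)e^{\alpha a}$, with $R$ as in Section 3.1 and $c=2r$.

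Normalizing by the case $\kappa=0$, the Laplace transform of the total local time is therefore
$$\frac{\det[\alpha_k^j-R(\alpha_k)(-\alpha_k)^j]}{\Delta(\alpha)}. \tag{18}$$
By Lemma 7, this is $\mathbb Ee^{-\kappa A_{2r}(y)}$ when $y$ has density proportional to $\det[e^{-\alpha_ky_l}]$ on $\{y_1>\dots>y_N>0\}$.

This is the eigenvalue density of $SS^*$. Indeed, write $S=O\operatorname{diag}(\sqrt y)\,O^{\mathsf T}$ with $O$ unitary. Lebesgue measure on complex symmetric matrices becomes a constant times $|\Delta(y)|\,dy\,dO$ [Hua63]. The HCIZ integral over $O$ then contributes a constant times $\det[e^{-\alpha_ky_l}]/\Delta(y)$.

Finally, repeated $\alpha_k$ are covered by continuity. The law of $S$, and the law of the paths on any bounded time interval, depend continuously on $\alpha$ in total variation. The probability of visiting $r$ after time $t$ is at most $\mathbb P(\sup_{v\ge t}X_N(v)/v\ge\min_k\alpha_k)$, which tends to zero as $t\to\infty$, locally uniformly in $\alpha$. ∎
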